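# ERROR ANALYSIS FOR THE NUMERICAL PARTICLE FILTER UNDER FREQUENT DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global error bound of Han, Li and Xiu for the numerical particle filter grows exponentially with the number $n$ of assimilation steps. We remove this growth for a class of models when the assimilation step $\Delta T$ is small. The dynamics are Lipschitz, the observations are linear with Gaussian errors of fixed variance $\sigma^2$, isotropic Gaussian model noise acts on the observed components, and any unobserved components contract. For bounded Lipschitz test functions, the error averaged over the data is $O(M^{-1/2}+\Delta t^q)$ after an exponentially decaying transient, with a constant independent of $n$ and $\Delta T$. Here $M$ is the number of particles, and $\Delta t$ and $q$ are the step and order of the integrator. For a prior with bounded support, this holds for $M_0\le M\le\Delta T^{-1/15}$ and $n\le\exp(\Delta T^{-1/200})$. For a known initial state and a fixed final time, the range extends to $M\approx\Delta T^{-1/2}$ up to logarithms. If such a model is fully observed, the mean square error of the filter mean in this range is asymptotic to $\sigma^2/(M-1)$ per component. Larger ensembles are not treated.

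2020 *Mathematics Subject Classification.* Primary: 65C35; Secondary: 65C05, 93E11.

*Key words and phrases.* Particle filter, data assimilation, assimilation frequency, global error, nudging.

## 1. Introduction

Data assimilation estimates the state of a dynamical system from a model and a stream of noisy measurements. The particle filter (PF) [10] approximates the conditional law of the state by $M$ samples, which are advanced by the model, weighted by the likelihood and resampled. When the model is integrated by a numerical scheme, one obtains the numerical particle filter (NPF).

The sampling error of PF is of order $M^{-1/2}$ for a fixed number of steps [5]. Del Moral and Guionnet [7] obtained bounds uniform in time under mixing conditions, and weaker conditions control the asymptotic variance [8, 20]. Del Moral, Gerber and Jasra [6] recently proved the uniform rate for a class of time-homogeneous models on noncompact spaces. Erdogan, Lord and Miguez [9] proved uniform bounds for constrained filters, and included the discretization error on finite horizons. The constants in these results depend on the transition kernel between two observations, and are not controlled as the assimilation step $\Delta T$ tends to zero.

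The dependence on $\Delta T$ is the main concern of Han, Li and Xiu [11]. They bound the local error of NPF by $O(\Delta t^q+M^{-1/2})$. Their two global bounds, Theorems 4.5 and 4.7 of [11], amplify it by $(\Lambda^n-1)/(\Lambda-1)$ and by a factor of at least $e^n$, respectively. They conclude that more frequent assimilation leads to larger errors. Chopin et al. [4] also study the limit of frequent observations, but let the information in each observation tend to zero. As in [11], we keep the observation error fixed. We know of no earlier bound in this setting that remains informative as $\Delta T\to0$ with $M$ fixed.

In this paper we prove that the same algorithm, with multinomial resampling at every step, satisfies
$$E_n\le C\big(M^{-1/2}+\Delta t^q+e^{-\mu t_n}\big),\tag{1}$$
where $C$ and $\mu>0$ do not depend on $n$ or $\Delta T$. We assume Lipschitz dynamics, linear observations with Gaussian errors, isotropic Gaussian model noise on the observed components, and contraction of the unobserved ones. The test function is bounded and Lipschitz, and the error is averaged over the data.

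For particles drawn from a prior with bounded support, (1) holds when $\Delta T$ is small, $M_0\le M\le\Delta T^{-1/15}$ and $n\le\exp(\Delta T^{-1/200})$ (Theorem 4.4). For a concentrated initial ensemble we give an explicit bound (Theorem 4.2). If the initial state is known and the final time is fixed, it allows $M$ up to $\Delta T^{-1/2}$ divided by a logarithmic factor. In that range we find the exact leading constant for fully observed models (Theorem 4.3). These results also cover deterministic signals, provided the filter adds noise to its forecasts. Larger $M$ is not covered.

The mechanism is as follows. Repeated resampling shrinks the ensemble until its covariance is, on average, $M-1$ times that of one step of model noise. Each observation shifts the ensemble mean by this covariance times the score. The filter therefore acts as a nudging scheme [1] whose gain is proportional to $M-1$.

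Both ingredients have counterparts in population genetics. The equilibrium spread goes back to Moran [16] and Kingman [13], and the response of the mean to Lande [15]; see [3] for a related averaging theorem. We average the covariance by the perturbed test function method [14]. The comparison of the optimal filter with a synchronizing estimator was used by Sanz-Alonso and Stuart [19]. Kelly and Stuart [12] proved accuracy at fixed $M$ for filters whose proposal contains a Kalman gain. Here the proposal does not use the data, and the gain comes from resampling alone.

Section 2 gives the formulation and the assumptions. Sections 3 and 4 treat the local and the global error. Section 5 contains examples, and Section 6 concludes.

## 2. Formulations of PF

**2.1. State-space model.** Write $\delta=\Delta T$ and $t_n=n\delta$. Let $F_n$ be the flow map of $du/dt=f(t,u)$ in $\mathbb R^{n_u}$ from $t_{n-1}$ to $t_n$. Let $P$ be an orthogonal projection of rank $p\ge1$, and put $Q=I-P$. The signal and the data are
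$$u_{n+1}=F_{n+1}(u_n)+\sqrt{\gamma_0\delta}\,z_{n+1},\qquad v_n=Pu_n+\sigma\varepsilon_n,\qquad n\ge0.\tag{2}$$
The $z_n$ and $\varepsilon_n$ are independent standard Gaussian vectors in the range of $P$, independent of $u_0$. The optimal filter $\pi_n$ is the law of $u_n$ given $v_0,\dots,v_n$.

**2.2. Numerical particle filter.** Let $\widetilde F_n$ be the numerical approximation of $F_n$, and let $M\ge2$. The initial particles $x_0^1,\dots,x_0^M$ are independent of the signal and the data. At time $t_n$ the filter performs three steps.

- Compute normalized weights $w_n^i\propto\exp(-|v_n-Px_n^i|^2/2\sigma^2)$.
- Draw independent indices $A_n^1,\dots,A_n^M$ with these probabilities. The output $\widetilde\pi_n^M$ is the empirical measure of the points $x_n^{A_n^i}$.
- With fresh standard Gaussian vectors $\zeta_{n+1}^i$ in the range of $P$, set
$$x_{n+1}^i=\widetilde F_{n+1}\big(x_n^{A_n^i}\big)+\sqrt{\gamma\delta}\,\zeta_{n+1}^i.\tag{3}$$

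We assume $\gamma>0$ and $0\le\gamma_0\le\gamma$. For $\gamma_0=\gamma$ this is the algorithm of [11] applied to the additive model (2). For $\gamma_0=0$ the signal is deterministic, and the noise in (3) is a form of roughening [10].

The global error is
$$E_n(\varphi)=\big\|\langle\widetilde\pi_n^M,\varphi\rangle-\langle\pi_n,\varphi\rangle\big\|_2 .$$
The norm averages over both the sampling and the data. Markov's inequality converts a bound on $E_n$ into a bound for fixed data, as considered in [11], outside a set of data of small probability.

The number $\langle\pi_n,\varphi\rangle$ is also the conditional mean of $\varphi(u_n)$ given the data and the independent random inputs of the algorithm. Orthogonality therefore gives
$$E_n(\varphi)^2=\big\|\langle\widetilde\pi_n^M,\varphi\rangle-\varphi(u_n)\big\|_2^2-\big\|\langle\pi_n,\varphi\rangle-\varphi(u_n)\big\|_2^2.\tag{4}$$

**2.3. Assumptions.** For a vector $e$, define $g=g_n(e)$ by
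$$\widetilde F_{n+1}(u_n+e)-F_{n+1}(u_n)=e+\delta g.$$
We assume that there are $L,\xi\ge0$ and $r\in(0,\infty]$ such that the following hold almost surely, for all $n$ and all $|e|\le r$.

**(A1)** $|g|\le L|e|+\xi$.

**(A2)** If $P\ne I$, there is a constant $\lambda\in(0,1/\delta]$ such that
$$|Q(e+\delta g)|\le(1-\lambda\delta)|Qe|+\delta(L|Pe|+\xi).$$

If $P=I$ we put $\lambda=\infty$. The number $\xi$ is the discretization error per unit time, so $\xi=O(\Delta t^q)$ for a scheme of order $q$. Section 5.2 derives both assumptions from conditions on $f$. Define
$$\kappa=\frac{(M-1)\gamma}{\sigma^2},\qquad B=1+\frac L\lambda,\qquad \mu=\frac{\min(\kappa,\lambda)}2,\qquad \xi_*=\frac\xi\kappa+\frac\xi\lambda,$$
$$a=\sigma\sqrt{\frac pM},\qquad a_*=\sigma\sqrt{\frac{p(\gamma+\gamma_0)}{2\gamma(M-1)}} .$$
Note that $a^2/2\le a_*^2\le2a^2$. The lower bound on the ensemble size is

**(A3)** $\kappa\ge4LB$.

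Next fix a number of steps $N\ge1$, a tolerance $\eta\in(0,1]$, a number $\ell\ge2+\log(NM/\eta)$ and a radius $R_0\ge0$. Put
$$R=C_*B\,(R_0+\xi_*+\ell^2a),\qquad \theta=\ell^3pM^2R^2\sqrt{\gamma\delta}/\sigma^3.\tag{5}$$

**(A4)** $R\le r$ and $\theta\le c_*\eta$.

**(A5)** Almost surely, $\max_i|x_0^i-u_0|\le R_0$ and $\max_{i,j}|P(x_0^i-x_0^j)|\le\ell\sqrt{Mp\gamma\delta}$.

Here $C_*\ge1$ is a sufficiently large absolute constant and $c_*>0$ is a sufficiently small one. If $R_0+\xi_*\le\ell^2a$, then $\theta$ is of order $B^2\ell^7p^2M\sqrt{\gamma\delta}/\sigma$. Assumption (A5) is removed in Theorem 4.4.

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are absolute and do not depend on $C_*$.

For martingale differences $X_j$ in a Euclidean space and $\nu\ge2$, we use the inequality (see [18] for the scalar case)
$$\Big\|\sum_jX_j\Big\|_\nu^2\le(\nu-1)\sum_j\|X_j\|_\nu^2.\tag{6}$$
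It follows by induction. Indeed, by Hölder's inequality the second derivative of $t\mapsto\|X+tY\|_\nu^2$ is at most $2(\nu-1)\|Y\|_\nu^2$, and the first derivative vanishes at $0$ when $\mathbb E[Y|X]=0$.

## 3. Local error

In all proofs we measure lengths in units of $\sigma$, so that $\sigma=1$. Put
$$h=\gamma\delta,\qquad h_0=\gamma_0\delta,\qquad k=\kappa\delta=(M-1)h,\qquad s=4\sqrt{Mph},\qquad \nu=20\ell.$$
Let $e_n^i=x_n^i-u_n$, $y_n^i=Pe_n^i$ and $g_n^i=g_n(e_n^i)$. We describe the ensemble by
$$m_n=\frac1M\sum_iy_n^i,\qquad d_n^i=y_n^i-m_n,\qquad V_n=\frac1M\sum_id_n^i(d_n^i)^{T},$$
$$H_n=V_n-kP,\qquad D_n=\max_{i,j}|y_n^i-y_n^j|.$$

Let $\mathcal F_n$ contain the history of the signal and the algorithm up to and including $u_n$ and the $x_n^i$, but not $\varepsilon_n$. In this section we omit the index $n$ and mark time $n+1$ by a prime. All expectations and $L^\nu$ norms are conditional on $\mathcal F_n$. One step of NPF then reads
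$$w^i\propto e^{\psi^i},\qquad \psi^i=(\varepsilon-m)\cdot d^i-\tfrac12|d^i|^2,\qquad (y^i)'=y^{A^i}+\delta Pg^{A^i}+\sqrt h\,\zeta^i-\sqrt{h_0}\,z.\tag{7}$$

**3.1. Weights and ensemble spread.** In the next two lemmas, $R$ and $W$ may be any numbers such that
$$0<W\le R,\qquad MR^2\ge p\ell,\qquad \omega:=MRW\le1,\qquad D\le W,\qquad \max_i|y^i|\le R.\tag{8}$$

**Lemma 3.1.** *Under (8),*
$$\big\|\max_i|Mw^i-1|\big\|_{4\nu}\le\frac{C\omega}{\sqrt M},\qquad \mathbb E[Mw^i]=1-m\cdot d^i+O\Big(\frac{\omega^2}M\Big),\qquad \mathbb E[M^2w^iw^j]\le1+\frac{C\omega}M.$$

*Proof.* Let $S=\max_i|\psi^i|$, so that $S\le W(|\varepsilon|+2R)$. Gaussian concentration gives $\|\varepsilon\|_{8\nu}\le C\sqrt{p\ell}$ and $\mathbb Ee^{t|\varepsilon|}\le e^{t\sqrt p+t^2/2}$ for $t\ge0$. Since $W\sqrt{p\ell}\le\omega/\sqrt M$, we obtain
$$\|S\|_{8\nu}\le C\omega/\sqrt M,\qquad \|e^{2S}\|_{8\nu}\le C.$$
The first claim follows from $|Mw^i-1|\le2Se^{2S}$.

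The function $t\mapsto Me^{t\psi^i}/\sum_je^{t\psi^j}$ has second derivative at most $4S^2e^{2S}$ in absolute value on $[0,1]$. Hence
$$Mw^i=1+\psi^i-\frac1M\sum_j\psi^j+O(S^2e^{2S}).$$
Taking expectations proves the second claim, because $\sum_jd^j=0$ and $W^2\le\omega^2/M$. For the third, expand $(1+(Mw^i-1))(1+(Mw^j-1))$ and use the first two claims with $|m\cdot d^i|\le\omega/M$. ∎

Define
$$\Psi(y)=\exp\sqrt{1+|y|^2/s^2},\qquad U=\frac1{M(M-1)}\sum_{i\ne j}\Psi(y^i-y^j).$$
Then
$$M^{-2}e^{D/s}\le U\le e^{1+D/s}.\tag{9}$$

**Lemma 3.2.** *Assume (8), $\omega\le c$ and $\delta\max_i|g^i|\le cs/M$, with $c$ sufficiently small. Then*
$$\mathbb EU'\le e^{-1/(2M)}U+C/M.$$

*Proof.* The function $\sqrt{1+|y|^2}$ has gradient of length at most one and Hessian at most $I$. Let $X$ be centered Gaussian with covariance $vP$, where $v=2h/s^2=1/(8Mp)$. For $|b|\le1$,
$$\mathbb Ee^{b\cdot X+|X|^2/2}\le(1-v)^{-p/2}e^{v/(2-2v)}\le e^{2pv}=e^{1/(4M)}.$$
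Consider two distinct offspring with parents $i$ and $j$. By (7), the mean of $\Psi$ at their difference is at most $e^{(1/4+2c)/M}\Psi(y^i-y^j)$. We sum over the parents with the probabilities $\mathbb E[w^iw^j]$ and separate the terms $i=j$. Lemma 3.1 gives
$$\mathbb EU'\le e^{(1/4+2c)/M}\Big(1+\frac{C\omega}M\Big)\Big[\Big(1-\frac1M\Big)U+\frac{\Psi(0)}M\Big],$$
which implies the claim for small $c$. ∎

**3.2. Ensemble mean and covariance.** From now on (A1)–(A4) hold, $R$ is given by (5), $W=20\ell s$ and $\omega=MRW$. With $K=R/a\ge\ell^2$, direct substitution gives
$$\omega\ell^2pK=80\theta,\qquad \frac WR=\frac\omega{pK^2},\qquad pk\le W^2\le C\ell^2pk,\qquad W\le C\theta a,\qquad k\le\theta.\tag{10}$$

Call a time *good* if $D\le W$ and $\max_i|e^i|\le R$. Since $L\le\kappa$ and $\xi\le\kappa R$, at a good time
$$\delta|g^i|\le2kR\le2W^2R=2\omega W/M.\tag{11}$$
For small $c_*$, (10) and (11) show that Lemmas 3.1 and 3.2 apply at good times.

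Put $\bar g=\mathbb E\sum_iw^iPg^i$. Matrix remainders below are measured in the trace norm, and $L^\nu$ norms of matrices use the Frobenius norm.

**Lemma 3.3.** *At a good time,*
$$\mathbb Em'=m-Vm+\delta\bar g+O(\omega W^2R),\qquad \mathbb EH'=\Big(1-\frac1M\Big)H+O\Big(\frac{\omega W^2}M\Big),\tag{12}$$
$$\mathbb E|m'-\mathbb Em'|^2=(h+h_0)p+\frac{\operatorname{tr}H}M+O\Big(\frac{\omega W^2}M\Big),\tag{13}$$
$$\|m'-m\|_{2\nu}\le CW\sqrt{\ell/M},\qquad \|V'-V\|_{2\nu}\le CW^2\sqrt{\ell/M},\qquad \|\operatorname{tr}V'\|_{2\nu}\le CW^2.\tag{14}$$

*Proof.* Given $\varepsilon$, the vectors $\chi^i=d^{A^i}+\delta Pg^{A^i}+\sqrt h\,\zeta^i$ are independent and identically distributed. With $\bar\chi$ their average,
$$m'=m+\bar\chi-\sqrt{h_0}\,z,\qquad V'=\frac1M\sum_i\chi^i(\chi^i)^T-\bar\chi\bar\chi^T.$$
Let $b$ and $\Sigma$ be the mean and covariance of $\chi^1$ given $\varepsilon$. Lemma 3.1, (11) and $\sum_id^i=0$ yield
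$$\|b\|_{4\nu}\le C\omega W/\sqrt M,\qquad \mathbb Eb=-Vm+\delta\bar g+O(\omega^2W/M).$$
Since $\omega^2W/M=\omega W^2R$, this proves the first part of (12).

Again by (11),
$$\Sigma+bb^T=\sum_iw^id^i(d^i)^T+hP+O(\omega W^2/M).\tag{15}$$
As $\mathbb E[Mw^i]=1+O(\omega/M)$, it follows that $\mathbb E\Sigma=V+hP+O(\omega W^2/M)$. The second part of (12) now follows from $\mathbb EV'=(1-1/M)\mathbb E\Sigma$ and $(1-1/M)h=k/M$. For (13), use $k+h=Mh$ in
$$\mathbb E|m'-\mathbb Em'|^2=\mathbb E|b-\mathbb Eb|^2+M^{-1}\mathbb E\operatorname{tr}\Sigma+h_0p.$$

The Gaussian terms $\sqrt h\,\zeta^i$ and $\sqrt{h_0}\,z$ have $L^{4\nu}$ norms at most $CW/\sqrt M$. Thus $\|\chi^i\|_{4\nu}\le CW$, also conditionally on $\varepsilon$, and this bounds $\operatorname{tr}V'$. Applying (6) conditionally on $\varepsilon$, we get
$$\|\bar\chi-b\|_{4\nu}\le CW\sqrt{\ell/M},\qquad \Big\|\frac1M\sum_i\chi^i(\chi^i)^T-\Sigma-bb^T\Big\|_{2\nu}\le CW^2\sqrt{\ell/M}.$$
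In particular $\|\bar\chi\|_{4\nu}\le CW\min(1,\sqrt{\ell/M})$. Finally, (15) and Lemma 3.1 give $\|\Sigma+bb^T-V\|_{2\nu}\le CW^2/\sqrt M$. These estimates prove (14). ∎

The gain $V$ in (12) need not be close to $kP$ at any one time, but it relaxes toward $kP$ in the mean over about $M$ steps. To use this, we introduce the corrected mean
$$\hat m=m-MHm.$$

**Lemma 3.4.** *[Local error] At a good time,*
$$\hat m'=(1-k)\hat m+\delta\bar g+J+\hat J+O(\omega W^2R),\tag{16}$$
*where $J=m'-\mathbb Em'$, $\mathbb E\hat J=0$, and*
$$\|J\|_\nu\le C\ell^{3/2}\sqrt{ph},\qquad \|\hat J\|_\nu\le C\omega\ell^{3/2}\sqrt{ph}.$$

*Proof.* Write
$$\mathbb E[H'm']=(\mathbb EH')m+H\,\mathbb E(m'-m)+\mathbb E[(V'-V)(m'-m)].$$
The operator norm of $H$ is at most $W^2$, and $|\mathbb E(m'-m)|\le CW^2R$ by (11) and (12). After multiplication by $M$, the last two terms are therefore $O(\omega W^3)$ and, by (14), $O(\ell W^3)$. Both are $O(\omega W^2R)$, because $W\le R$ and $\omega R/W=pK^2\ge\ell$. Hence (12) gives
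$$\mathbb E\hat m'-\hat m=-Vm+Hm+\delta\bar g+O(\omega W^2R)=-km+\delta\bar g+O(\omega W^2R).$$
Replacing $km$ by $k\hat m$ costs at most $kMW^2R\le\omega W^3$. This proves (16) with $\hat J=-M(H'm'-\mathbb E[H'm'])$.

The bound on $J$ follows from (14). The identity $H'm'-Hm=(V'-V)m+H'(m'-m)$ and (14) give
$$\|\hat J\|_\nu\le CMRW^2\sqrt{\ell/M}\le C\omega\ell^{3/2}\sqrt{ph}.\qquad∎$$

## 4. Global error

**4.1. Concentrated initial ensembles.** We first sum the local errors. The result says that every particle follows a nudging scheme with gain $\kappa$.

**Lemma 4.1.** *Assume (A1)–(A5). There are an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-16\ell}$ and random vectors $Z_n$ with the following properties for $n\le N$. On $\Omega$, time $n$ is good and*
$$\max_i\Big|y_n^i-(1-k)^nm_0-\delta\sum_{j<n}(1-k)^{n-1-j}\bar g_j-Z_n\Big|\le C\theta a.\tag{17}$$
*Moreover,*
$$\|Z_n\|_4\le C\ell^2a,\qquad \mathbb E|Z_n|^2=a_*^2\big(1-(1-k)^{2n}\big)+O(\eta a^2).\tag{18}$$

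*Proof.* Let $\tau$ be the first time that is not good. By (A5), $\tau\ge1$. Let $J_j$ and $\hat J_j$ be the increments in (16) for the step from $j-1$ to $j$, and put
$$Z_n=\sum_{j=1}^n(1-k)^{n-j}J_j1_{\{\tau\ge j\}},\qquad \hat Z_n=\sum_{j=1}^n(1-k)^{n-j}\hat J_j1_{\{\tau\ge j\}}.$$

*Step 1: the event $\Omega$.* The event $\{\tau\ge j\}$ belongs to $\mathcal F_{j-1}$, and $ph/k\le2a^2$. Hence (6), (10) and Lemma 3.4 give
$$\|Z_n\|_\nu\le C_1\ell^2a,\qquad \|\hat Z_n\|_\nu\le C_1\theta a$$
with an absolute constant $C_1$. By (A5) and (9), $U_0\le e^{1+\ell/4}$. Iterating Lemma 3.2 gives $\mathbb E[U_n;\tau\ge n]\le Ce^{\ell/4}$, and so
$$\mathbb P(D_n>W,\ \tau\ge n)\le CM^2e^{\ell/4-20\ell}\le Ce^{-17\ell}.$$
Let $\Omega$ be the event that, for every $1\le n\le N$, we have $|Z_n|\le3C_1\ell^2a$, $|\hat Z_n|\le3C_1\theta a$, and $D_n\le W$ whenever $\tau\ge n$. Markov's inequality and a union bound give $\mathbb P(\Omega^c)\le Ce^{-16\ell}$.

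*Step 2: the representation.* Work on $\Omega$, and let $n\le\min(\tau,N)$. We iterate (16). By (10), the remainders sum to at most $C\omega W^2R/k\le C\theta a$. Thus
$$\hat m_n=(1-k)^n\hat m_0+\delta\sum_{j<n}(1-k)^{n-1-j}\bar g_j+Z_n+O(\theta a).$$
In particular $|\hat m_n|\le CR$, by (11). Since $D_n\le W$, the operator norm of $MH_n$ is at most $MW^2\le\omega\le1/2$. Therefore $|m_n|\le CR$, and
$$|m_n-\hat m_n|\le C\omega W\le C\theta a.$$
The same holds at time zero. Also $|y_n^i-m_n|\le W\le C\theta a$. This proves (17) for $n\le\min(\tau,N)$.

*Step 3: $\tau>N$ on $\Omega$.* Put
$$R_P=2R_0+2\xi_*+C_2\ell^2a,\qquad R_Q=R_0+(LR_P+\xi)/\lambda.$$
We show by induction that $|Pe_n^i|\le R_P$ and $|Qe_n^i|\le R_Q$ for all $i$, and that time $n$ is good. Suppose this holds before time $n$. The bound on $Qe_n^i$ follows from (A2), because both noises lie in the range of $P$. By (17), (A3) and $B\xi/\kappa\le\xi_*$,
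$$|Pe_n^i|\le R_0+\frac{L(R_P+R_Q)+\xi}\kappa+C\ell^2a\le\frac{R_P}4+\frac54R_0+\xi_*+C\ell^2a.$$
This is at most $R_P$ if $C_2$ is a large absolute constant. We then fix $C_*$ so that $R_P+R_Q\le R$. Since $D_n\le W$, time $n$ is good, and the induction is complete.

*Step 4: the variance.* Let $\vartheta_j=\mathbb E[\operatorname{tr}H_j;\tau>j]$ for $j\le N$. By (14), Step 3 and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\operatorname{tr}H_{j+1};\tau=j+1]\big|\le CW^2e^{-8\ell},\qquad j<N.$$
Together with (12) and $|\vartheta_0|\le W^2$, this gives
$$|\vartheta_j|\le W^2(1-1/M)^j+CW^2(\omega+Me^{-8\ell}).$$
By orthogonality and (13),
$$\mathbb E|Z_n|^2=\sum_{j=1}^n(1-k)^{2(n-j)}\Big[(h+h_0)p\,\mathbb P(\tau\ge j)+\frac{\vartheta_{j-1}}M+O\Big(\frac{\omega W^2}M\Big)\Big].$$
By (10), replacing the bracket by $(h+h_0)p$ changes the sum by at most
$$W^2+\frac{CW^2}{Mk}\big(\omega+Me^{-8\ell}\big)+Ca^2e^{-16\ell}\le C\eta a^2.$$
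The remaining sum equals $a_*^2(1-(1-k)^{2n})/(1-k/2)$. Since $k\le\theta$, this proves (18). ∎

**Theorem 4.2.** *[Global error: first bound] Assume (A1)–(A5), and put*
$$\mathcal E_n=B\,\frac{(1+C\eta)a_*+\xi_*}{1-LB/\kappa}+\frac\xi\lambda+2BR_0e^{-\mu t_n}.$$
*For every $n\le N$,*
$$\big\|1_\Omega\max_i|x_n^i-u_n|\big\|_2\le\mathcal E_n,\tag{19}$$
*and for every bounded Lipschitz function $\varphi$,*
$$E_n(\varphi)\le\operatorname{Lip}(\varphi)\,\mathcal E_n+C\|\varphi\|_\infty e^{-8\ell}.\tag{20}$$

*Proof.* Let $\alpha_n=\|1_\Omega\max_i|Pe_n^i|\|_2$ and $\beta_n=\|1_\Omega\max_i|Qe_n^i|\|_2$. Define
$$X_0=R_0,\qquad X_{n+1}=(1-k)X_n+\delta\big(L(\alpha_n+\beta_n)+\xi\big).$$
On $\Omega$ we have $|\bar g_j|\le L\max_i|e_j^i|+\xi$. Hence (17) and Minkowski's inequality give
$$\big\|1_\Omega\max_i|y_n^i-Z_n|\big\|_2\le X_n+C\theta a.\tag{21}$$
By (18), it follows that $\alpha_n\le X_n+a_\eta$, where $a_\eta=(1+C\eta)a_*$. If $P=I$, then $\beta_n=0$. Otherwise (A2) gives
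$$\beta_{n+1}\le(1-\lambda\delta)\beta_n+\delta(L\alpha_n+\xi).$$

Put $\bar\alpha=(a_\eta+\xi_*)/(1-LB/\kappa)$ and $\bar\beta=(L\bar\alpha+\xi)/\lambda$. Induction on $n$ shows that
$$X_n\le\bar\alpha-a_\eta+R_0(1-\mu\delta)^n,\qquad \beta_n\le\bar\beta+(2B-1)R_0(1-\mu\delta)^n.\tag{22}$$
Indeed, the constant terms are preserved because $LB\bar\alpha+B\xi\le\kappa(\bar\alpha-a_\eta)$. The decaying terms are preserved because $\kappa-\mu\ge2LB$ and $(\lambda-\mu)(2B-1)\ge L$.

Adding the bounds on $\alpha_n$ and $\beta_n$ proves (19). The measure $\widetilde\pi_n^M$ is supported on the points $x_n^i$, so (20) follows from (4), (19) and the bound on $\mathbb P(\Omega^c)$. ∎

The proof of (19) does not use the independence of the initial ensemble and the signal. It may therefore be applied conditionally, starting from any fixed time at which (A5) holds.

For $P=I$, the discretization error enters (20) only through $\xi/\kappa$, so it is damped by a factor of order $1/M$. We next show that the leading term $a_*$ is exact.

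**Theorem 4.3.** *[Exact asymptotics] Let $P=I$, let $u_0$ be deterministic, and start all particles at $u_0$. Fix $p,\sigma,\gamma,\gamma_0,L$ and $t>0$. Assume (A1) with $r=\infty$ and $\xi\le1$, and let $n=\lfloor t/\delta\rfloor$. If $\delta\to0$ and $M\to\infty$ with $M\sqrt\delta\,|\log\delta|^7\to0$, then the error of the filter mean satisfies*
$$E_n(\mathrm{id})^2=(1+o(1))\,\frac{\gamma+\gamma_0}{2\gamma}\,\frac{p\sigma^2}{M-1}.\tag{23}$$
*If instead $M\ge2$ is fixed and $L=\xi=0$, then $E_n(\mathrm{id})^2\to a_*^2(1-e^{-2\kappa t})$ as $\delta\to0$.*

*Proof.* Here constants may depend on the fixed parameters. Fix $\eta$, and take $R_0=0$, $N=n$ and $\ell=2+\log(NM/\eta)$. In both cases $\ell=O(|\log\delta|)$, $\xi_*=o(a)$ and $\theta\to0$, so (A1)–(A5) eventually hold. Also $\bar\alpha-a_\eta=o(a)$. By (21) and (22),
$$\big\|1_\Omega\max_i|e_n^i-Z_n|\big\|_2=o(a).$$

To treat $\Omega^c$, note that (A1) implies
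$$\max_i|e_n^i|\le e^{Lt}\Big(\xi t+\sqrt h\sum_{j\le n}\big(|z_j|+\max_i|\zeta_j^i|\big)\Big).$$
The $L^4$ norm of the right side is $O(NM)$. By Hölder's inequality and (18), the contribution of $\Omega^c$ is $O((NM+\ell^2)e^{-4\ell})=o(a)$. Thus, by (18) and since $\eta$ is arbitrary,
$$\big\|\langle\widetilde\pi_n^M,\mathrm{id}\rangle-u_n\big\|_2^2=a_*^2\big(1-(1-k)^{2n}\big)+o(a^2).$$

In view of (4), it remains to show that the mean square error of the optimal filter is $o(a^2)$. This error is at most that of the estimator
$$\hat u_0=u_0,\qquad \hat u_{j+1}=\widetilde F_{j+1}(\hat u_j)+\sqrt h\,(v_j-\hat u_j).$$
Let $b_j=\|\hat u_j-u_j\|_2$. For small $\delta$ we have $2L\delta\le\sqrt h\le1$, and so
$$b_{j+1}^2\le\big((1-\tfrac12\sqrt h)b_j+\delta\xi\big)^2+2hp\le(1-\tfrac12\sqrt h)b_j^2+\frac{2\delta^2\xi^2}{\sqrt h}+2hp.$$
Hence $b_n^2\le4p\sqrt h+4\delta^2\xi^2/h=o(1/M)$. ∎

**4.2. Ensembles drawn from the prior.** In [11] the initial particles are independent samples from the prior. We show that such an ensemble satisfies (A5), with high probability, after a short initial layer.

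**Theorem 4.4.** *[Global error: second bound] Assume (A1)–(A3) with $r=\infty$ and $\xi\le1$. Let the law of $u_0$ be supported in a set of diameter at most $R_0$, and draw the initial particles independently from it. There are $C_0,\delta_0>0$, depending only on $p,\sigma,\gamma,L,\lambda,R_0$, with the following property. If*
$$\delta\le\delta_0,\qquad M\le\delta^{-1/15},\qquad n\le\exp(\delta^{-1/200}),$$
*then every bounded Lipschitz function $\varphi$ satisfies*
$$E_n(\varphi)\le C_0\big(\|\varphi\|_\infty+\operatorname{Lip}\varphi\big)\big(M^{-1/2}+\xi_*+e^{-\mu t_n}\big).\tag{24}$$

*Proof.* Here constants may depend on the listed parameters, and $\delta$ is small. Put
$$\ell=2\delta^{-1/200},\qquad n_0=16M^3\lceil\ell\rceil,\qquad n_1=\lceil M^4\ell^3\rceil.$$
Let $\tau_0$ be the first $n\ge1$ at which $|z_n|$ or some $|\zeta_n^i|$ exceeds $\ell$. Then $\mathbb P(\tau_0\le n_1)\le e^{-\ell}$.

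For $n<\tau_0$ with $n\le n_1$, assumption (A1) and induction show that each $e_n^i$ lies within $Cn\ell\sqrt\delta$ of the error of its ancestor at time zero. Let $\rho=Cn_1\ell\sqrt\delta$ be the largest of these distances. Then
$$M^3\rho=O(\delta^{1/30-1/50})\to0.$$
In particular $|e_n^i|\le R_0+1$ at these times.

*Step 1: only one family survives.* A family is the set of descendants of one initial particle. Fix two families $i,j$, labelled so that $|y_0^i|\le|y_0^j|$. Let $G_i,G_j$ be their sizes at time $n$, and let $\varpi_i,\varpi_j$ be their total weights. Define
$$\Phi_n=\begin{cases}G_i/G_j,&G_i,G_j>0,\\ 1,&G_i=0<G_j,\\ 4M,&G_j=0.\end{cases}$$
In each case,
$$\Phi_n\ge\frac{G_i}{G_j+1}+2M\,1_{\{G_j=0\}}+\frac1{M^2}.$$

Suppose both families are present at a time $n<\min(\tau_0,n_1)$. Given the weights, the new sizes $G_i',G_j'$ are multinomial, so
$$\mathbb E\frac{G_i'}{G_j'+1}=\frac{\varpi_i}{\varpi_j}\,\mathbb P(G_j'>0).$$
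Consequently,
$$\mathbb E[\Phi_{n+1}\mid\mathcal F_n,\varepsilon_n]\ge\min(\varpi_i/\varpi_j,\,2M)+M^{-2}.$$
By the choice of labels, $\varpi_i/\varpi_j=\Phi_ne^Y$ with
$$Y\ge\varepsilon_n\cdot(y_0^i-y_0^j)-C\rho(1+|\varepsilon_n|).$$
The function $\min(e^x,2)$ is nondecreasing and $2$-Lipschitz, and its values at $x$ and $-x$ sum to at least $2$. The symmetry of $\varepsilon_n$ thus gives $\mathbb E[\min(e^Y,2)\mid\mathcal F_n]\ge1-C\rho$. Since $\Phi_n\le M$,
$$\mathbb E[\Phi_{n+1}\mid\mathcal F_n]\ge\Phi_n+M^{-2}-CM\rho\ge\Phi_n+\tfrac12M^{-2}.$$

We have $0\le\Phi\le4M$. By optional stopping, from any such time the expected wait until one family disappears, or $\min(\tau_0,n_1)$ is reached, is at most $8M^3$. Apply Markov's inequality on $\lceil\ell\rceil$ successive blocks of length $16M^3$. The probability that $\tau_0>n_0$ and both families are present at $n_0$ is then at most $2^{-\ell}$.

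Let $\mathcal A$ be the event that $\tau_0>n_0$ and only one family remains at $n_0$. A union bound gives $\mathbb P(\mathcal A^c)\le e^{-\ell}+M^22^{-\ell}$.

*Step 2: the surviving family contracts.* On $\mathcal A$ we have $D_{n_0}\le CM^3\ell^2\sqrt\delta$, and hence $U_{n_0}\le\exp(CM^{5/2}\ell^2)$. We also have $D_n\le2\rho$ for $n_0\le n<\min(\tau_0,n_1)$.

At these times Lemma 3.2 applies, with $W$ replaced by $2\rho$ and $R$ by $R_0+1+\sqrt{p\ell}$. Indeed, $M\sqrt\ell\,\rho\to0$ and $M\delta/s\to0$. Since $(n_1-n_0)/(2M)\ge M^3\ell^3/4$, iteration gives
$$\mathbb E[U_{n_1};\mathcal A,\tau_0\ge n_1]\le C.$$
By (9) and Markov's inequality, outside an $\mathcal F_{n_1}$-measurable event of probability at most $e^{-\ell/5}$,
$$D_{n_1}\le\ell\sqrt{Mph},\qquad \max_i|e_{n_1}^i|\le R_0+1.$$

*Step 3: conclusion.* These inequalities are (A5) at time $n_1$, with radius $R_0+1$. Take $\eta=1$ and $N=\lfloor\exp(\delta^{-1/200})\rfloor$. Then $\ell\ge2+\log(NM)$, $R=O(\ell^2)$ and $\theta=O(\ell^7M^2\sqrt\delta)\to0$, so (A4) holds.

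Apply (19) conditionally on $\mathcal F_{n_1}$, and then use (4). Since $\mu t_{n_1}\to0$ and $e^{-\ell/10}\le M^{-1/2}$, we obtain (24) for $n\ge n_1$. For $n<n_1$ we have $e^{-\mu t_n}\ge1/2$, and (24) follows from $E_n(\varphi)\le2\|\varphi\|_\infty$. ∎

## 5. Examples

**5.1. Linear Gaussian model.** Take the scalar equation $du/dt=1$ used in [11], now with model noise $\gamma_0=\gamma$ and a known initial state. Euler's method is exact, so $L=\xi=0$. By Theorem 4.3, for every $M\ge2$,
$$\lim_{\Delta T\to0}E_n(\mathrm{id})^2=\frac{\sigma^2}{M-1}\Big(1-e^{-2(M-1)\gamma t/\sigma^2}\Big),\qquad n=\lfloor t/\Delta T\rfloor.$$
Thus the error levels off at the Monte Carlo scale, although the number of resampling steps tends to infinity.

The stationary Kalman variance in this model is asymptotic to $\sigma\sqrt{\gamma\Delta T}$. No estimator can therefore track the signal with mean square error $O(\sigma^2/M)$ when $M\gg\sigma/\sqrt{\gamma\Delta T}$. For fixed $p$, the range of $M$ in the tracking estimate (19) is optimal up to logarithms. This does not exclude a larger range for (20).

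**5.2. Nonlinear models.** Suppose $f(t,\cdot)$ is $L_0$-Lipschitz, $L_0\delta\le1$, and $|\widetilde F_n-F_n|\le\delta\xi$. Gronwall's inequality gives (A1) with $L=2L_0$. Suppose also that, for some $\lambda_0>0$,
$$(f(t,x)-f(t,x'))\cdot(x-x')\le-\lambda_0|x-x'|^2\qquad\text{whenever }Px=Px'.\tag{25}$$
This is a synchronization condition of the type in [17]. The difference $e(t)$ of two solutions then satisfies, over one assimilation step,
$$\frac d{dt}|Qe|\le-\lambda_0|Qe|+L_0|Pe|,\qquad |Pe(t)|\le|Pe(0)|+2L_0\delta|e(0)|.$$
Hence (A2) holds with $\lambda=\lambda_0/2$ for small $\delta$.

Condition (25) holds with $\lambda_0=1$ for the classical Lorenz 63 system when the first coordinate is observed. It also holds for the Lorenz 96 system, in a dimension divisible by three, when only every third coordinate is unobserved. These vector fields are only locally Lipschitz. For a deterministic signal in a bounded invariant set we take $r=1$. Theorem 4.2 then applies to ensembles satisfying (A5) when $R_0$ and $\xi$ are small, $M$ exceeds a model-dependent multiple of $\ell^4$, and $\theta\le c_*\eta$.

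For $P=I$, condition (A3) reads $M-1\ge4L\sigma^2/\gamma$ and does not involve the dimension. If $r=\infty$ and $R_0+\xi_*\le a$, then (19) gives a root mean square error of $O(\sigma/\sqrt M)$ per component on $\Omega$, as soon as
$$\gamma\,\Delta T\le\frac{c\,\sigma^2}{M^2n_u^4\ell^{14}}.$$
In this regime the ensemble need not grow with the dimension, in contrast with the weight collapse described in [2]. The price is an assimilation frequency that grows polynomially with the dimension.

**5.3. A model without contraction.** Assumption (A2) cannot be dropped. Let $n_u=2$, $p=1$ and $f=0$. Let the two coordinates of $u_0$ be independent, and draw the particles from the prior. Take a bounded $\varphi$ that depends only on the unobserved coordinate. The optimal filter returns the prior mean of $\varphi$.

Each resampling selects a single parent with probability $\sum_i(w^i)^M\ge M^{1-M}$. After this happens, NPF returns the value of $\varphi$ at one initial particle. The index of that particle is independent of all the unobserved coordinates. Therefore $E_n(\varphi)^2\to\operatorname{Var}\varphi(u_0)$ as $n\to\infty$, for every $M$ and uniformly in $\Delta T$. In this model frequent assimilation does destroy the approximation, in line with the warning in [11].

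## 6. Conclusion

For the fully observed and contracting models of Section 2, and in the stated ranges of $M$ and $n$, frequent assimilation does not amplify the local errors of NPF. After a transient, the global error is $O(M^{-1/2}+\Delta t^q)$, with a constant independent of the number of assimilation steps. For fully observed models with a known initial state, the leading constant is exact. Without contraction of the unobserved components, such a bound can fail. We have not proved a bound uniform over all pairs $(M,\Delta T)$. For $M\gtrsim\Delta T^{-1/2}$ the weights are no longer a small perturbation of neutral resampling, and a different argument is needed.
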